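# A Short Convergence Proof for Quasi-Global Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-global momentum (QG-DSGDm) is a method for decentralized training on heterogeneous data. Its non-convex convergence theorem, due to Lin, Karimireddy, Stich and Jaggi (2021), was proved with five lemmas and a potential function with four terms. We derive the theorem from two inequalities, one for descent and one for consensus, which share a one-line estimate for moving averages. The argument is self-contained and uses the same assumptions. It also gives more: the rate does not depend on the averaging parameter $\mu$ in the original parameter range, and the restriction on the momentum $\beta$ relaxes to a restriction on $\beta(1-\mu)$.

## 1 Introduction

In decentralized learning, each of $n$ nodes takes stochastic gradient steps on its own data and averages its model with those of its neighbors. When the local datasets differ, momentum built from local gradients can push the models apart. QG-DSGDm (Lin et al., 2021) instead builds each buffer from the displacement of the model after communication.

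This design complicates the analysis. Disagreement between models enters the buffers, and disagreement between buffers returns to the models. The original proof follows both quantities step by step, together with the function value at a virtual iterate and the distance to that iterate. It then weights the four recursions so that their cross terms cancel.

We show that this coupled system can be avoided. The theorem concerns a time average, so we measure every sequence by its mean square over the whole run. A moving average cannot increase this norm, which lets us eliminate the buffer wherever it appears.

- We give a short proof of Theorem 3.1 of Lin et al. (2021) at full strength, including random and non-symmetric mixing matrices.
- We remove both occurrences of $1/(1-\mu)$ from that theorem by changing one coefficient in the virtual iterate.
- We cover, with the same proof, all $\beta,\mu\in[0,1)$ with $\beta(1-\mu)\le\rho/21$, where $\rho$ is the consensus rate of the network.

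## 2 Related Work

**Decentralized SGD.** Lian et al. (2017) proved linear speedup for decentralized SGD (DSGD) on non-convex problems. Koloskova et al. (2020) obtained sharper rates and allowed random topologies. Our treatment of the gossip step and our step size tuning follow their pattern. Takezawa et al. (2026) refine the noise term of DSGD for a fixed symmetric mixing matrix, a direction we do not pursue.

**Decentralized Momentum Methods.** Yu et al. (2019) analyze a method that also communicates its buffers. The closest work to ours is Lin et al. (2021), whose proof is the only one we know of for their theorem. Takezawa et al. (2023) restate that theorem, point out its narrow range of $\beta$, and propose a different algorithm. Ghaderyan and Werner (2026) combine quasi-global momentum with primal averaging. Their analysis again uses an auxiliary iterate and a weighted potential for several consensus errors.

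**Proof Techniques.** Bounding norms of whole trajectories in terms of each other is the small-gain approach, used in decentralized optimization by Nedić et al. (2017). Virtual iterates are standard (Mania et al., 2017), including for momentum (Yang et al., 2016; Yu et al., 2019). Koloskova et al. (2023) restart a virtual sequence to keep it near the true one, and our modified coefficient serves a similar purpose. The noise reduction in Lemma A.1 is familiar from Cutkosky and Mehta (2020) and Liu et al. (2020). The substitution in Lemma A.3 is related to the view of momentum as iterate averaging (Defazio, 2020).

## 3 Method

### 3.1 Notation and Setting

The objective is $f=\frac1n\sum_{i=1}^n f_i$, where node $i$ holds $f_i\colon\mathbb R^d\to\mathbb R$. The local models $x_i$, buffers $m_i$ and stochastic gradients $g_i$ are the columns of $X,M,G\in\mathbb R^{d\times n}$. A bar denotes the average of the columns, as in $\bar x=\frac1nX\mathbf 1$. For $Z\in\mathbb R^{d\times n}$ we write
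$$
\bar Z=\tfrac1n Z\mathbf 1\mathbf 1^\top,\qquad Z_\perp=Z-\bar Z .
$$
The map $Z\mapsto Z_\perp$ is an orthogonal projection.

### 3.2 QG-DSGDm Algorithm

Fix a step size $\eta>0$ and parameters $\beta,\mu\in[0,1)$. Starting from $X^{(0)}=x^{(0)}\mathbf 1^\top$ and $M^{(0)}=0$, the algorithm iterates
$$
\begin{aligned}
X^{(t+1)}&=\big(X^{(t)}-\eta(\beta M^{(t)}+G^{(t)})\big)W^{(t)},\\
M^{(t+1)}&=\mu M^{(t)}+(1-\mu)\,\frac{X^{(t)}-X^{(t+1)}}{\eta}.
\end{aligned}\tag{1}
$$
The mixing matrix $W^{(t)}$ acts on the right because nodes index columns.

### 3.3 Convergence Analysis

We state the result here and prove it in Appendix A.

**Assumption 1.**

- Each $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^\star$.
- Given the history before step $t$, the vectors $g_i^{(t)}$ are independent, with means $\nabla f_i(x_i^{(t)})$ and variances at most $\sigma^2$.
- For every $x$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.
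- Each $W^{(t)}$ is doubly stochastic and is drawn independently of the history and $G^{(t)}$. For some $\rho\in(0,1]$ and every fixed $Z$,
$$
\mathbb E\|ZW^{(t)}-\bar Z\|_F^2\le(1-\rho)\|Z-\bar Z\|_F^2 .
$$

This is the setting of Lin et al. (2021). We have spelled out the independent sampling and the common starting point, both of which their proof uses.

Let $\Delta>0$ be an upper bound on $f(x^{(0)})-f^\star$, and put
$$
\gamma=\frac{\eta}{1-\beta},\qquad \omega^2=\zeta^2+\rho\sigma^2,\qquad
K=\begin{cases}\dfrac1\rho&\text{if }\beta\le\frac18,\\[2mm] \dfrac1\rho+\dfrac1{(1-\mu)(1-\beta)^2}&\text{if }\beta>\frac18.\end{cases}
$$

**Theorem 3.1 (Non-convex rate of QG-DSGDm).** *Let Assumption 1 hold and let $\beta(1-\mu)\le\rho/21$. For every $T\ge1$ and every $\eta\le\frac1{7LK}$, the iterates (1) satisfy*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\frac{3\Delta}{\gamma T}+\frac{7L\gamma\sigma^2}{n}+\frac{24L^2\eta^2\omega^2}{\rho^2}.\tag{2}
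$$
*In particular, for a suitable step size $\eta\le\sqrt{n\Delta/(L\sigma^2T)}$, the left side is at most $\epsilon$ after*
$$
T=\mathcal O\left(\Delta\left(\frac{L\sigma^2}{n\epsilon^2}+\frac{L\omega}{\rho\,\epsilon^{3/2}}+\frac{LK}{\epsilon}\right)\right)\tag{3}
$$
*iterations. The hidden constant is absolute.*

**Remark 3.2.** For $\beta\le1/8$, the rate (3) is the DSGD rate of Koloskova et al. (2020), uniformly over all admissible $\mu$. Any larger $\beta<1$ is allowed once $\mu$ is close enough to $1$. The practical setting $\beta=\mu=0.9$ lies outside both our hypothesis and the original one.

### 3.4 Connection with the Original Theorem

Theorem 3.1 of Lin et al. (2021) assumes $\frac\beta{1-\beta}\le\frac\rho{21}$. With the factor $\Delta$ suppressed and $\eta=\mathcal O(\sqrt{n/(\sigma^2T)})$, it gives
$$
T=\mathcal O\left(\frac{L\sigma^2}{n\epsilon^2}+\frac{L\tilde\zeta}{\rho\,\epsilon^{3/2}}+\frac L\epsilon\Big(\frac1\rho+\frac1{(1-\mu)(1-\beta)^2}\Big)\right),
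\qquad \tilde\zeta^2=\zeta^2+\Big(1+\frac{1-\beta}{1-\mu}\Big)\sigma^2 .
$$
Their hypothesis implies $\beta(1-\mu)\le\beta\le\rho/21<1/8$, so our theorem applies with $K=1/\rho$. Since $\omega\le\tilde\zeta$, their bound follows from (3).

In this range, (2) holds for all $\eta\le\rho/(7L)$, which includes every step size their proof allows. Our tuned step size (9) has an entry of order $T^{-1/3}$ that the formula in their Appendix C omits. Such an entry is needed: without it the step size does not decrease with $T$ when $\sigma=0$, and heterogeneous data can then leave a bias (see Yuan et al., 2016).

## 4 Understanding the Proof

**The buffers need no separate consensus analysis.** The original proof substitutes the first line of (1) into the second. This brings the mixing matrix, the gradients and the noise into the buffer recursion. We use the second line as it stands. It shows directly that the disagreement of $\eta M$ is at most $2(1-\mu)$ times that of $X$, in root mean square over the run. Momentum therefore perturbs the gossip step by a relative amount $2\beta(1-\mu)$, which the contraction absorbs.

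**The virtual iterate should cancel only part of the momentum.** Put $\delta=(1-\mu)(1-\beta)$ and $v=(1-\beta)\bar m$. The original virtual iterate and ours are, respectively,
$$
\bar x-\frac{\beta\gamma}{\delta}\,v\qquad\text{and}\qquad \bar x-\frac{\beta\gamma}{\delta+L\gamma}\,v .
$$
The first takes exact SGD steps, but its coefficient is unbounded as $\mu\to1$. The second has a coefficient of at most $\beta/L$ for every $\mu$. A small multiple of $v$ remains in its update. One bound on $v$ controls both this remainder and the distance to $\bar x$.

## Conclusion

The convergence theorem for QG-DSGDm follows by substituting one consensus bound into one descent bound. In the original parameter range, the resulting rate matches that of DSGD for every $\mu$. Like the original analysis, it does not explain the empirical advantage of the method over DSGD.

## Appendix A: Convergence Rate Proofs

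**Time averages.** A symbol without a time index denotes a whole sequence, and $u^+$ is the sequence $t\mapsto u^{(t+1)}$. For sequences of random vectors, define
$$
\langle u,w\rangle_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\langle u^{(t)},w^{(t)}\rangle,\qquad \|u\|_T^2=\langle u,u\rangle_T .
$$
For matrices, use $\frac1n$ times the Frobenius inner product in this definition. All second moments below are finite, by induction on $t$ and Assumption 1. If $u^{(0)}=0$, then $\|u\|_T\le\|u^+\|_T$. The two quantities to be bounded are
$$
\Gamma=\|\nabla f(\bar x)\|_T,\qquad D=\|X_\perp\|_T .
$$

Call a sequence *predictable* if its $t$-th term is determined by the history before step $t$. Call it *noise* if that term has mean zero given this history. Noise is orthogonal to every predictable sequence.

Write $G=H+\Xi$, where $H$ has columns $\nabla f_i(x_i)$, and let $\bar h,\bar\xi$ be the column averages of $H,\Xi$. Then $X,M,H$ are predictable and $\Xi$ is noise, with $\|\Xi_\perp\|_T^2\le\sigma^2$ and $\|\bar\xi\|_T^2\le\sigma^2/n$.

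**Lemma A.1 (Moving averages).** *Let $u^{(0)}=0$ and $u^+=(1-\theta)u+\theta(a+\xi)$, where $\theta\in(0,1]$, the sequences $u,a$ are predictable, and $\xi$ is noise. Then $\|u\|_T^2\le\|a\|_T^2+\theta\|\xi\|_T^2$.*

*Proof.* By orthogonality and convexity,
$$
\|u\|_T^2\le\|u^+\|_T^2\le(1-\theta)\|u\|_T^2+\theta\|a\|_T^2+\theta^2\|\xi\|_T^2 .
$$
Rearrange and divide by $\theta$. ∎

**Averaged and virtual iterates.** Let $\delta=(1-\mu)(1-\beta)$ and $v=(1-\beta)\bar m$. Mixing preserves column averages, so (1) gives
$$
\bar x^+=\bar x-\gamma\big((1-\beta)\bar g+\beta v\big),\qquad v^+=(1-\delta)v+\delta\bar g.\tag{4}
$$
Define
$$
p=\frac{\beta L\gamma}{\delta+L\gamma},\qquad z=\bar x-\frac pL\,v .
$$
Since $p\delta=L\gamma(\beta-p)$, we have $\frac pL(v^+-v)=\gamma(\beta-p)(\bar g-v)$. Hence
$$
z^+=z-\gamma\big((1-p)\bar g+pv\big).\tag{5}
$$

**Lemma A.2 (Descent).** *If $p\le\frac18$ and $L\gamma\le\frac12$, then*
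$$
\Gamma^2\le\frac{3\Delta}{\gamma T}+\frac{7L\gamma\sigma^2}n+\frac32L^2D^2 .
$$

*Proof.* Put $w=(1-p)\bar h+pv$, so that (5) reads $z^+=z-\gamma(w+(1-p)\bar\xi)$. Take expectations in
$$
f(z^+)\le f(z)+\langle\nabla f(z),z^+-z\rangle+\tfrac L2\|z^+-z\|^2
$$
and sum over $t<T$. As $z^{(0)}=x^{(0)}$ and $f\ge f^\star$, we obtain
$$
2\langle\nabla f(z),w\rangle_T\le\frac{2\Delta}{\gamma T}+L\gamma\Big(\|w\|_T^2+\frac{\sigma^2}n\Big).\tag{6}
$$

Let $Q^2=\|\bar h\|_T^2+\delta\sigma^2/n$. Lemma A.1 applied to (4) gives $\|v\|_T\le Q$, and thus $\|w\|_T\le Q$. By smoothness and Jensen's inequality,
$$
\|\nabla f(z)-\nabla f(\bar x)\|_T\le pQ,\qquad \|\bar h-\nabla f(\bar x)\|_T\le LD .
$$
We split the left side of (6) into three terms. For the first we use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, and for the others Cauchy–Schwarz:
$$
\begin{aligned}
2\langle\nabla f(z),w\rangle_T
&=2(1-p)\langle\nabla f(\bar x),\bar h\rangle_T+2p\langle\nabla f(\bar x),v\rangle_T+2\langle\nabla f(z)-\nabla f(\bar x),w\rangle_T\\
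&\ge(1-p)\big(\Gamma^2+\|\bar h\|_T^2\big)-L^2D^2-p(\Gamma^2+Q^2)-2pQ^2 .
\end{aligned}
$$
Inserting this and $\|w\|_T\le Q$ into (6), and expanding $Q^2$, yields
$$
(1-2p)\Gamma^2+(1-4p-L\gamma)\|\bar h\|_T^2\le\frac{2\Delta}{\gamma T}+(L\gamma+L\gamma\delta+3p\delta)\frac{\sigma^2}n+L^2D^2 .
$$
The left side is at least $\frac34\Gamma^2$. The coefficient of $\sigma^2/n$ is at most $5L\gamma$, because $\delta\le1$ and $p\delta\le L\gamma$. Multiplying by $\frac43$ proves the claim. ∎

**Disagreement between nodes.** It remains to bound $D$.

**Lemma A.3 (Consensus).** *If $\beta(1-\mu)\le\frac\rho{21}$ and $L\eta\le\frac\rho7$, then $D^2\le16\eta^2\omega^2/\rho^2$.*

*Proof.* Let $N=\eta M_\perp+(1-\mu)X_\perp$. Then $N^{(0)}=0$, and the second line of (1) gives $N^+=\mu N+(1-\mu)^2X_\perp$. Lemma A.1 with $\theta=1-\mu$ and $\xi=0$ shows that $\|N\|_T\le(1-\mu)D$. Therefore
$$
\eta\|M_\perp\|_T\le2(1-\mu)D.\tag{7}
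$$
Next, $H_\perp$ is the projection of the matrix with columns $\nabla f_i(x_i)-\nabla f(\bar x)$. Adding and subtracting $\nabla f_i(\bar x)$ gives
$$
\|H_\perp\|_T\le LD+\zeta.\tag{8}
$$
The hypotheses imply $2\beta(1-\mu)+L\eta\le\rho/4$. Since $X_\perp^{(0)}=0$,
$$
\begin{aligned}
D^2\le\|X_\perp^+\|_T^2
&\le(1-\rho)\|X_\perp-\eta\beta M_\perp-\eta H_\perp\|_T^2+\eta^2\sigma^2
&&\text{(mixing, orthogonality)}\\
&\le(1-\rho)\big((1+\tfrac\rho4)D+\eta\zeta\big)^2+\eta^2\sigma^2
&&\text{(by (7) and (8))}\\
&\le\big((1-\tfrac\rho4)D+\eta\zeta\big)^2+\eta^2\sigma^2
&&(\sqrt{1-\rho}\le1-\tfrac\rho2)\\
&\le(1-\tfrac\rho4)D^2+\tfrac4\rho\eta^2\zeta^2+\eta^2\sigma^2
&&\text{(convexity).}
\end{aligned}
$$
Thus $D^2\le16\eta^2\zeta^2/\rho^2+4\eta^2\sigma^2/\rho\le16\eta^2\omega^2/\rho^2$. ∎

**Proof of Theorem 3.1.** Since $K\ge1/\rho$, we have $L\eta\le\rho/7$, so Lemma A.3 applies. Lemma A.2 applies as well:

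- If $\beta\le\frac18$, then $p\le\beta\le\frac18$ and $L\gamma\le\frac87L\eta\le\frac12$.
- If $\beta>\frac18$, then the definition of $K$ gives $L\gamma\le\delta/7\le\frac12$, and hence $p\le\frac18$.

Substituting Lemma A.3 into Lemma A.2 gives (2).

For (3), take $\eta=(1-\beta)\gamma\le\gamma$ with
$$
\gamma=\min\left\{\frac1{7LK},\ \Big(\frac{n\Delta}{L\sigma^2T}\Big)^{1/2},\ \Big(\frac{\rho^2\Delta}{L^2\omega^2T}\Big)^{1/3}\right\},\tag{9}
$$
omitting any entry whose denominator is zero. Bound $1/\gamma$ by the sum of the reciprocals of the entries. Then (2) becomes
$$
\Gamma^2\le10\Big(\frac{L\Delta\sigma^2}{nT}\Big)^{1/2}+27\Big(\frac{L\Delta\,\omega}{\rho T}\Big)^{2/3}+\frac{21L\Delta K}T .
$$
Requiring each term to be at most $\epsilon/3$ gives (3). ∎
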